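# Learning to Understand from Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract**

An *expansion* is an adult's sentence for a meaning that a child has conveyed. We show that expansions make comprehension learnable in polynomial time for context-free and multiple context-free grammars. The grammar has bounded fan-out and branching, pairs meaning trees with sentences, and derives each meaning in just one way. Its nonterminals and the alignment of words with meanings are hidden. If the grammar has $n$ nonterminals and fan-out $k$, a learner that may request any expansion has to be told what a sentence means at most $4^k n$ times, over all sentences of all lengths. With equivalence queries, it obtains programs, though not a grammar, that produce, parse and recognize the language exactly. A length-dependent bound holds for meanings with many paraphrases, provided that each paraphrase has one derivation and expansions report all of them.

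We also consider an adult who interprets any string the learner says, correctly if it is grammatical, and never signals an error. If there are pseudorandom functions in $\mathrm{NC}^1$, comprehension cannot in general be learned from such an adult in polynomial time, even for finite-state transducers covered by our positive result.

## 1 Introduction

In 2008, Angluin and Becerra-Bonache conjectured that access to meaning simplifies language learning [2]. They represented the adult by a finite-state transducer from words to predicates, and proved that its meaning function can be learned in the limit under several assumptions. The central one is that the meaning of a word does not depend on the state in which it is read. They left production and corrections for later work, which was largely experimental [3]. In this paper we prove a form of their conjecture for context-free and mildly context-sensitive syntax.

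Without semantics, the problem is hard. Under standard cryptographic assumptions, context-free languages cannot be predicted in polynomial time, even with membership queries [4]. They become learnable if queries and examples carry their bracketing [23], and it has long been proposed that meanings could supply this structure [21, 26]. The difficulty is that a meaning does not say which words express which of its parts, or which hidden categories govern their form and order.

The closest positive results restrict or remove this difficulty. Vilar [27] learns subsequential string transducers. Laurence et al. [16] learn deterministic tree-to-string transducers that preserve the order of subtrees, and Mayer, Hamza and Kunčak [18] learn the one-state case actively. Bojańczyk [10] learns more general string transducers when the alignment is given. Yoshinaka and Kanazawa [28] treat rich formalisms under distributional restrictions.

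We use a source of information emphasized in [2]. A child who already knows some words can convey a meaning without knowing the grammar, and the adult replies with the full sentence:

CHILD: triangle above square
ADULT: The triangle is above the square.

Such an expansion answers a question about production. Can it also teach the child to understand? A new sentence may have exponentially many candidate meanings, so the child cannot try them all.

Our main result is that it can. For a grammar of bounded fan-out and branching that derives each meaning in one way, a polynomial-time learner fails to understand only a number of times linear in the number of nonterminals (Theorem 5). With equivalence queries it learns the language exactly (Theorem 7). We also treat paraphrases, when expansions report all of them (Theorem 8). None of these learners ever has a sentence of its own judged. To our knowledge, no polynomial-time method of learning to parse was known for this class, even with fan-out one.

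It would seem more direct to learn comprehension by saying things and observing how the adult understands them. Our second result is that, under a standard cryptographic assumption, this can fail when the adult gives no negative evidence (Theorem 9). Thus there are languages whose comprehension is efficiently learnable from questions about production, but not from questions about comprehension.

Several of our tools are known. We use the learning algorithm for multiplicity automata [7, 14, 17], and encode strings by matrices as in work on equivalence and identity testing [9, 24]. Together these give production fairly directly. The new steps are the inversion of the learned production function, the proof that a failed inversion yields a counterexample, and the lower bound.

Section 2 defines the model, and Section 3 develops the algebraic tools. Section 4 presents the learning algorithms and proves their correctness. Section 5 gives the lower bounds, and Section 6 discusses implications and limitations.

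## 2 A Model of Meanings and Expansions

### 2.1 Grammars

Let $W$ be a finite set of **words** and $\Sigma$ a finite set of **predicates**, each of arity at most $r$. Trees are built from $\Sigma$, and $|t|$ is the number of nodes of $t$. A **context** $c$ is a tree with one leaf replaced by a hole $\square$. Filling the hole with $t$ gives $c[t]$.

A **grammar** $G$ has $n$ nonterminals. Each nonterminal $A$ has a **fan-out** $k_A$ with $1\le k_A\le k$, and the start symbol has fan-out 1. There are finitely many rules of the form

$$A\to\sigma(A_1,\dots,A_a):(\alpha_1,\dots,\alpha_{k_A}),$$

where $\sigma$ has arity $a$. The $\alpha_i$ are possibly empty strings of words and variables. There is one variable for each of the $k_{A_j}$ components of each $A_j$, and it occurs exactly once in the tuple.

A derivation from $A$ determines a tree, formed from its predicates, and a tuple of $k_A$ strings, formed by substitution. Let $U(t)$ be the set of strings derived from the start symbol together with the tree $t$. We call $t$ a **meaning** of each **utterance** in $U(t)$. The language $L(G)$ is the union of the sets $U(t)$.

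For example, the following rules describe part of the Turkish sample in [2]:

$$N\to ab(N,N'):x_2\ \textit{uzerindeki}\ x_1,\qquad N\to ci:\textit{daire},$$
$$N\to sq:\textit{kare},\qquad N'\to sq:\textit{karenin}.$$

The tree $ab(ci,sq)$ is expressed by *karenin uzerindeki daire* (the circle above the square). The choice of case and the reversal of the arguments are not visible in the tree.

**Assumption 1.** *Each pair of a tree and an utterance has at most one derivation from the start symbol.*

An utterance may still have many meanings. Every nondeleting multiple context-free grammar [25] becomes a grammar of this kind if each rule is given its own predicate. In particular, every context-free language occurs with $k=1$ and $r=2$.

A **meaning transducer** $M$, as defined in [2], is a deterministic finite automaton that reads words and outputs at most one predicate per transition. We write $L(M)$ for its language and $M(u)$ for its output. Suppose each output has finitely many utterances. Then $M$ is a grammar of fan-out 1 satisfying Assumption 1. To see this, regard an output as a unary tree ending in a special leaf, and take the useful states as nonterminals. Make a rule for each path whose only output is on its last transition, and a leaf rule for each path to a final state that has no output.

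Throughout, $r$ and $k$ are constants. The size $|G|$ counts the alphabets and the rules. The learner knows $W$, $\Sigma$, $n$ and $k$.

### 2.2 Expansions and situations

In an **expansion query**, the learner presents a tree $t$ and receives $U(t)$. Except in Section 4.5, this set has at most one element. A learner that already knows which trees are meanings need only ask about those, and then everything it hears is a grammatical sentence.

A **situation** $S$ is a nondeterministic finite tree automaton, together with a bound $m$, written in unary, on the sizes of the trees it accepts. These trees are the candidate meanings. For example, $S$ may accept the predicate sequences of bounded length that hold along walks through a scene. It may also accept every tree of size at most $m$, in which case we call it **uninformative**.

A **conversation** is a sequence of rounds. In each round, the teacher chooses a situation $S$ and an utterance $u$ that has a meaning accepted by $S$. The learner may make expansion queries. It must then either output a meaning of $u$ accepted by $S$, or **ask for help**, in which case the teacher reveals one.

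## 3 Strategies for Learning Functions of Trees

### 3.1 Linear automata

A **linear automaton**, or multiplicity tree automaton, of dimension $D$ over a field $K$ has a multilinear map $\mu_\sigma:(K^D)^a\to K^D$ for each predicate $\sigma$ of arity $a$, and a linear output functional. We put

$$\mu(\sigma(t_1,\dots,t_a))=\mu_\sigma(\mu(t_1),\dots,\mu(t_a)).$$

The value of the automaton on $t$ is the output functional applied to $\mu(t)$.

The **rank** of a function $f$ from trees to $K$ is the rank of the infinite matrix $(f(c[t]))_{t,c}$. An automaton of dimension $D$ computes a function of rank at most $D$. The rank of a pointwise product is at most the product of the ranks. We write $\chi_m$ for the indicator of $|t|\le m$, which has rank at most $m$.

The following operations are standard (see [15]). The trees and contexts they produce are stored with shared subtrees.

**Lemma 1.** *Over a finite field, the following can be done in polynomial time.*

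1. *Given two linear automata, construct one for their pointwise product.*
2. *Given a linear automaton and a nondeterministic tree automaton $S$, find a tree accepted by $S$ with nonzero value, or report that there is none.*
3. *Given a linear automaton for $f$, construct one whose dimension is the rank of $f$, together with lists of trees and contexts on which $(f(c[t]))$ has that rank.*

*Proof.* For (1), take the tensor product of the automata.

For (2), keep for each state of $S$ a list of trees that can reach that state and have linearly independent vectors $\mu(t)$. Apply the transitions of $S$ to listed trees, adding the result whenever its vector is independent of the relevant list. Each list grows at most $D$ times. On termination, induction and multilinearity show that each list spans the vectors of all trees reaching its state. It therefore suffices to test the lists of accepting states.

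For (3), the same procedure with one state lists trees that span $V=\operatorname{span}\{\mu(t)\}$. Each context defines a linear functional on $V$. Starting from $\square$, extend a listed context $c$ to $c[\sigma(t_1,\dots,\square,\dots,t_a)]$, with listed trees $t_i$, whenever this gives an independent functional. By induction on the depth of the hole, the final list spans all context functionals. The maps $\mu_\sigma$ are well defined on the quotient of $V$ by the common kernel of these functionals. The dimension of this quotient equals both the rank of $f$ and the rank of the listed submatrix. $\square$

Given a $d\times d$ matrix $X_w$ for each word $w$, let $X_u$ be the product of these matrices along the string $u$.

**Lemma 2.** *Under Assumption 1, for any field, any such matrices, and any linear functional $\varphi$ on matrices, the function*

$$f(t)=\sum_{u\in U(t)}\varphi(X_u)$$

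*has rank at most $nd^{2k}$.*

*Proof.* By Assumption 1, we may sum over derivations. A derivation of $c[t]$ consists of a nonterminal $A$, a derivation of $t$ from $A$, and a partial derivation of $c$ with $A$ at the hole. Write $j=k_A$. If the inner derivation yields $(y_1,\dots,y_j)$, the utterance is

$$v_0\,y_{\pi(1)}\,v_1\cdots y_{\pi(j)}\,v_j,$$

where the strings $v_i$ and the permutation $\pi$ depend only on the partial derivation. Its contribution to $f(c[t])$ is thus a linear functional of $X_{y_1}\otimes\cdots\otimes X_{y_j}$.

Let $V_A(t)$ be the sum of these tensors over inner derivations, and let $\Lambda_{A,c}$ be the sum of the functionals over partial derivations. Then $f(c[t])=\sum_A\Lambda_{A,c}(V_A(t))$. Each $V_A(t)$ has at most $d^{2k}$ coordinates. $\square$

### 3.2 Tables

We recall the method of [7, 14, 17], with a proof, because we need control of the sizes of the queries.

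A **table** of size $D$ for $f$ consists of trees $s_1,\dots,s_D$ and contexts $c_1=\square,c_2,\dots,c_D$ such that $H=(f(c_j[s_i]))_{i,j}$ is invertible. Its size is at most the rank of $f$. Put

$$\operatorname{row}(t)=(f(c_1[t]),\dots,f(c_D[t])).$$

The rows of the $s_i$ form a basis of $K^D$. The **hypothesis** of the table is the linear automaton defined by

$$\mu_\sigma(\operatorname{row}(s_{i_1}),\dots,\operatorname{row}(s_{i_a}))=\operatorname{row}(\sigma(s_{i_1},\dots,s_{i_a})),$$

with the first coordinate as output. We write $h$ for the function it computes. The empty table has $h=0$.

A **counterexample** is a tree with $h(t)\ne f(t)$ or $\mu(t)\ne\operatorname{row}(t)$. For a nonempty table, the first condition implies the second.

**Lemma 3.** *Given a counterexample, a table can be extended by one tree and one context, using polynomially many values of $f$ and field operations. If we start from the empty table and use $D$ counterexamples of size at most $m$, all trees queried have size $O(Dm)$.*

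*Proof.* If the table is empty, take the counterexample and $\square$. Otherwise, the counterexample has a subtree $t=\sigma(t_1,\dots,t_a)$ with $\mu(t)\ne\operatorname{row}(t)$ but $\mu(t_i)=\operatorname{row}(t_i)$ for all $i$. Here $a\ge1$, since the hypothesis is correct on leaves. Let $c$ be a context of the table at which $\mu(t)$ and $\operatorname{row}(t)$ differ.

Extend $f$ multilinearly to formal linear combinations of trees. Let $\bar t_i$ be the combination of $s_1,\dots,s_D$ that has the same row as $t_i$. By the definition of $\mu_\sigma$,

$$f(c[\sigma(\bar t_1,\dots,\bar t_a)])\ne f(c[\sigma(t_1,\dots,t_a)]).$$

Replacing the arguments one at a time, we find $i$ such that

$$f(c[\sigma(\bar t_1,\dots,\bar t_{i-1},\,t_i-\bar t_i,\,t_{i+1},\dots,t_a)])\ne0.$$

Expanding the first $i-1$ arguments gives a context

$$c'=c[\sigma(s_{j_1},\dots,s_{j_{i-1}},\square,t_{i+1},\dots,t_a)]$$

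with $f(c'[t_i-\bar t_i])\ne0$. Add $t_i$ and $c'$ to the table. The row of $t_i-\bar t_i$ vanishes in all the old columns but not in the new one, so the enlarged matrix is invertible.

Every table tree is a subtree of a counterexample. Each new context is larger than an old one by at most $rm+1$. This gives the size bound. $\square$

### 3.3 From production to comprehension

We will encode utterances as polynomials over $\mathbb F_2$, so that production is computed by a linear automaton over the field $\mathbb F_2(z)$ of rational functions. Comprehension then asks for a candidate tree on which this automaton takes a given value.

For general automata, this problem is NP-hard. A small automaton can read a truth assignment and output the sum of $z^j$ over the violated clauses $j$ of a formula, and the value 0 then signals a satisfying assignment. We must therefore exploit the existence of the grammar, although we never reconstruct it.

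The first step is to extract single coefficients. Write $[z^e]g$ for the coefficient of $z^e$ in the Laurent expansion of $g$ at 0.

**Lemma 4.** *Let $\mathbb F$ be a finite field. Let $h$ be computed by a linear automaton over $\mathbb F(z)$ whose output functional has polynomial entries. Given $m$ and $e\ge0$ in unary, we can construct in polynomial time a linear automaton over $\mathbb F$ for $\chi_m\cdot[z^e]h$. If all entries of the automaton are polynomials, we can do the same for $[z^e]h$, without a size bound.*

*Proof.* Let $b\ge0$ be the largest order of a pole at 0 among the entries. Multiply every $\mu_\sigma$ by $z^b$. The entries become power series, and the value on $t$ becomes $z^{b|t|}h(t)$. Reduce modulo $z^{bm+e+1}$. The state space is now a vector space of polynomial dimension over $\mathbb F$, and the maps are $\mathbb F$-multilinear.

Take $m$ copies of this space, indexed by tree size. Send arguments in copies $i_1,\dots,i_a$ to copy $1+i_1+\dots+i_a$, or to zero if this exceeds $m$. On copy $i$, output the coefficient of $z^{bi+e}$ in the value. If $b=0$, this output does not depend on $i$, so the copies can be omitted. $\square$

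## 4 The Learning Algorithm

### 4.1 A further assumption about $G$

Until Section 4.5, we assume that different sentences have different meanings.

**Assumption 2.** *For every tree $t$, the set $U(t)$ has at most one element, written $u(t)$.*

Introduce an end marker $\dashv$, and number the words and the marker $1,\dots,B$. Over $\mathbb F_2(z)$, put

$$X_w=\begin{pmatrix}z^B&z^w\\0&1\end{pmatrix}.$$

If $u{\dashv}=v_1\cdots v_\ell$, define

$$\operatorname{code}(u)=(X_uX_\dashv)_{12}=\sum_{i=1}^{\ell}z^{e_i},\qquad e_i=B(i-1)+v_i.$$

The code is injective and never zero. Let $f(t)=\operatorname{code}(u(t))$ if $t$ is a meaning, and $f(t)=0$ otherwise. One expansion query gives one value of $f$. By Lemma 2,

$$\operatorname{rank} f\le4^kn.\tag{1}$$

Now fix an utterance $u$, with $v_i$, $e_i$ and $\ell$ as above. For $1\le j\le\ell$, put

$$p_j(t)=\prod_{i=1}^{j}[z^{e_i}]f(t).$$

This is 1 exactly when $t$ is a meaning and $u(t){\dashv}$ begins with $v_1\cdots v_j$. In particular, $p_\ell(t)=1$ exactly when $t$ is a meaning of $u$.

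A product of $j$ functions of small rank may have rank exponential in $j$. These particular products do not. The strings beginning with $v_1\cdots v_j$ are accepted by a partial deterministic automaton with $j+1$ states. Applying Lemma 2 to its transition matrices gives

$$\operatorname{rank}p_j\le n(j+1)^{2k}.\tag{2}$$

So we can multiply the factors in order and minimize after each multiplication, as is done with ordered decision diagrams [11]. The learner has only a hypothesis for $f$, which need not obey (2). But any violation of (2) will expose an error in that hypothesis.

### 4.2 The algorithm

The learner keeps a table for $f$, initially empty. Given a situation $S$ with size bound $m$ and an utterance $u$, it sets $R=mn(\ell+1)^{2k}$ and proceeds as follows.

**Step 1.** Let $h$ be the current hypothesis. For $j=1,\dots,\ell$, construct a minimal automaton over $\mathbb F_2$ for

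$$q_j=\chi_m\cdot\prod_{i=1}^{j}[z^{e_i}]h.$$

Obtain each factor from Lemma 4, multiply it by the preceding result, and minimize. If a minimized automaton has dimension greater than $R$, go at once to Step 2. If this never happens, go to Step 3.

**Step 2.** Take the trees $s$ and contexts $c$ supplied by that minimization. Request the expansion of every $c[s]$ of size at most $m$. Find one on which $h$ and $f$ differ, extend the table, and return to Step 1.

**Step 3.** Search for a tree $t$ accepted by $S$ with $q_\ell(t)\ne0$. If there is none, go to Step 4. Otherwise request its expansion. If the answer is $u$, output $t$ and end the round. If not, extend the table using $t$ and return to Step 1.

**Step 4.** Ask for help, extend the table using the tree received, and end the round.

### 4.3 Correctness of the algorithm

**Theorem 5.** *Under Assumptions 1 and 2, in any conversation the learner never outputs a wrong meaning and asks for help at most $4^kn$ times. In all but at most $4^kn$ rounds, its only query is one expansion that confirms its answer. For fixed $r$ and $k$, each round takes time polynomial in $|G|$ and the sizes of the largest situation and utterance presented so far.*

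*Proof.* Every output is accepted by $S$ and confirmed by an expansion, so it is correct. We check that a counterexample is available whenever the algorithm calls for one. Note that

$$h(t)=f(t)\quad\text{implies}\quad q_j(t)=\chi_m(t)p_j(t)\ \text{ for all } j.\tag{3}$$

In Step 2, the matrix of $q_j$ on the listed trees and contexts has rank greater than $R$. By (2), the corresponding matrix of $\chi_mp_j$ has rank at most $R$. The matrices therefore differ at some $c[s]$. Both functions vanish on trees larger than $m$, so this tree is among those queried. By (3), it is a counterexample.

In Step 3, if the expansion is not $u$, then $p_\ell(t)=0$ while $q_\ell(t)\ne0$. In Step 4, the revealed tree is accepted by $S$, so $q_\ell(t)=0$, while $\chi_m(t)p_\ell(t)=1$. In both cases (3) shows that $t$ is a counterexample.

By (1), the table is extended at most $4^kn$ times in the entire conversation. Each restart and each request for help extends it. A round with no extension consists of Step 1 followed by a successful Step 3. This proves the two counts.

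For the running time, every counterexample has size at most the bound $m$ of its round. By Lemma 3, all queries have polynomial size. The answer to a query $t$ has length at most $|G||t|$, so the values of $f$ that are used have polynomial degree. By Cramer's rule, so do the numerators and denominators in the hypothesis. In Step 1, an automaton of dimension at most $R$ is multiplied by one of polynomial dimension. Lemmas 1 and 4 now bound the time of each pass, and a round has at most $4^kn+1$ passes. $\square$

The confirming expansion is not needed once training is over.

**Corollary 6.** *Under Assumptions 1 and 2, fix any distribution on meanings of size at most a given $m$. Suppose the learner has expansion queries and random examples $(t,u(t))$. In time polynomial in $|G|$, $m$, $1/\epsilon$ and $\log(1/\delta)$, it outputs a polynomial-time program that makes no queries. With probability at least $1-\delta$, this program finds a meaning of a fresh random utterance with probability at least $1-\epsilon$.*

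*Proof.* We use the usual conversion [1]. Hold a conversation on random examples in the uninformative situation, using each example's meaning as help. Stop when the table has been unchanged for $\lceil\epsilon^{-1}\ln((4^kn+1)/\delta)\rceil$ consecutive rounds.

The program runs Step 1 and the search of Step 3 with this table, and gives up if it reaches Step 2 or Step 4. Any example on which it fails would have caused an extension. Hence a table whose program has error greater than $\epsilon$ survives with probability at most $\delta/(4^kn+1)$. At most $4^kn+1$ tables are tried. $\square$

A learner that can itself sample the meanings people talk about can generate these examples by expansions. It then needs nothing else from the teacher.

### 4.4 Exact identification

In an **equivalence query**, the learner presents a polynomial-time program for $U$. The teacher either accepts it or returns a tree on which it is wrong.

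**Theorem 7.** *Under Assumptions 1 and 2, for fixed $r$ and $k$, there is a deterministic learner with expansion and equivalence queries that receives at most $4^kn$ counterexamples and runs in time polynomial in $|G|$ and the size of the largest one. It outputs polynomial-time programs that make no queries and, for inputs of every size,*

1. *compute $U(t)$;*
2. *decide whether $u\in L(G)$;*
3. *find a meaning of any $u\in L(G)$, written with shared subtrees.*

*Proof.* The learner keeps a table for $f$. It proposes the program that computes $h(t)$ and returns $\{u\}$ if $h(t)=\operatorname{code}(u)$, the empty set if $h(t)=0$, and an error symbol otherwise. After the entries of the hypothesis are put over a common denominator, degrees grow linearly in $|t|$, so the program runs in polynomial time. It is correct on $t$ exactly when $h(t)=f(t)$. By Lemma 3 and (1), it is accepted after at most $4^kn$ counterexamples. This gives the first program.

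Let $D$ be the final size of the table. If $D=0$, the language is empty, so suppose $D>0$. Since $h=f$, the rank of $f$ is at most $D$, and no larger table exists. By Lemma 3, $\mu(t)=\operatorname{row}(t)$ for every $t$.

We now remove denominators, much as is done for integer-weighted string automata in [12]. Let $\mathcal L$ be the $\mathbb F_2[z]$-module spanned by all rows. It lies in $\mathbb F_2[z]^D$ and is closed under every $\mu_\sigma$. Start with the submodule spanned by the rows of $H$. If some $\mu_\sigma$, applied to basis vectors of the current submodule, gives a vector outside it, adjoin that vector. This includes predicates of arity 0.

Keep the basis in Hermite normal form. This form is computable in polynomial time [19], and the degrees of its entries are bounded by the degree of its determinant. The submodule always lies in $\mathcal L$, and each enlargement strictly lowers the degree of the determinant. So there are at most $\deg\det H$ enlargements. In the final basis, all entries of the automaton are polynomials.

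Given $u$, the last part of Lemma 4 now provides automata for the functions $[z^{e_i}]f$ with no size bound. Multiply them in order, minimizing each time. By (2), all dimensions remain polynomial. Finally, apply Lemma 1(2) to $p_\ell$ and the automaton accepting all trees. This finds a meaning of $u$, or shows that $u\notin L(G)$. $\square$

### 4.5 Paraphrases

We now drop Assumption 2. An expansion reports the whole set $U(t)$, either as a list or as an unambiguous acyclic finite automaton. The second form allows exponentially many paraphrases. If instead the teacher returns one random paraphrase, each with probability at least $1/s$, then $\lceil s\ln(s/\delta)\rceil$ independent repetitions recover the list with probability at least $1-\delta$.

The product in Section 4.1 no longer works, because different factors may be satisfied by different paraphrases. We therefore use a separate function for each utterance, and carry one table from each function to the next along a line. Reaching a special point along a line is an idea familiar from random self-reduction [6].

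**Theorem 8.** *Suppose Assumption 1 holds and expansions report all paraphrases. Suppose the learner is given $|G|$, a bound $m$ for all situations, and a bound $L$ on the length of the utterances presented. There is a deterministic learner that never outputs a wrong meaning and asks for help at most $n(L+2)^{2k}$ times. For fixed $r$ and $k$, each round takes time polynomial in $|G|$, $m$, $L$, and the sizes of the situation and the largest answer received.*

*Proof.* Put $d=L+2$. For a tuple $X$ of $d\times d$ matrices, indexed by the words and the end marker, define

$$f_X(t)=\sum_{v\in U(t)}(X_vX_\dashv)_{1d}.$$

An expansion of $t$ determines $f_X(t)$ for every $X$, by direct summation or dynamic programming. By Lemma 2, every $f_X$ has rank at most $nd^{2k}$.

For $|u|\le L$, let $X^u$ be the transition matrices of a simple path from state 1 to state $d$ that spells $u{\dashv}$. Then $f_{X^u}(t)$ is 1 if $u\in U(t)$ and 0 otherwise.

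We work over a prime field $\mathbb F$, chosen below. Between rounds, the learner keeps trees, contexts and a tuple $Y$ over $\mathbb F$ such that the trees and contexts form a table for $f_Y$. Initially the table is empty and $Y$ is arbitrary.

On hearing $u$, the learner forms

$$X(z)=(1-z)X^u+zY,\qquad g=f_{X(z)}.$$

The values of $g$ are polynomials in $z$. On the stored trees and contexts, the determinant of the matrix of $g$ is nonzero at $z=1$. They therefore form a table for $g$ over $\mathbb F(z)$, even if that determinant vanishes at $z=0$. Moreover,

$$[z^0]g(t)=\begin{cases}1&\text{if }u\in U(t),\\0&\text{otherwise.}\end{cases}\tag{4}$$

Let $h$ be the hypothesis of this table. Using Lemmas 4 and 1, the learner searches for a tree $t$ accepted by $S$ with $[z^0]h(t)\ne0$.

If it finds one, it requests the expansion and outputs $t$ if $u\in U(t)$. Otherwise (4) shows that $h(t)\ne g(t)$, so it extends the table for $g$ and searches again. If it finds none, it asks for help. By (4), the revealed tree is a counterexample, and it extends the table.

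At the end of a round with an extension, the determinant of the table is a nonzero polynomial. The learner picks $z_0\in\mathbb F$ that is not a root and replaces $Y$ by $X(z_0)$. This restores the invariant.

The table never shrinks, and its size is at most $nd^{2k}$. This bounds the total number of extensions, and hence of requests for help.

All counterexamples have size at most $m$. By Lemma 3, the sizes of the queries are bounded by a known polynomial in $|G|$, $m$ and $L$. So are the lengths of the paraphrases and the degree of the determinant. Choose $\mathbb F$ of polynomial size, larger than this degree bound. Then $z_0$ always exists, and every step takes polynomial time. $\square$

## 5 Learning from Interpretations

We now reverse the direction of the interaction. An **interpreter** for a meaning transducer $M$ is a function $I$ from all strings to meanings that agrees with $M$ on $L(M)$. It models an adult who acts on whatever the child says and never reports that a string was ungrammatical.

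The learner receives random utterances with their meanings and may query $I$ on any string. As in Corollary 6, it must then find the meaning of a fresh utterance without further queries.

If ungrammatical strings were flagged, or if the learner already knew $L(M)$, this would be easy (compare [8, 27]). Indeed, we may regard utterances as unary trees and meanings as strings. Then $M$ is a grammar satisfying Assumptions 1 and 2, flagged interpretations are its expansions, and Theorem 7 applies, with random examples in place of equivalence queries [1].

**Assumption 3.** *There is a family of functions $F_\kappa:\{0,1\}^\lambda\to\{0,1\}$, computable in $\mathrm{NC}^1$, such that for a random key $\kappa$ no probabilistic polynomial-time algorithm with oracle access distinguishes $F_\kappa$ from a random function with non-negligible advantage.*

This follows, for example, from the decisional Diffie–Hellman assumption [20].

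**Theorem 9.** *Under Assumption 3, for each $\lambda$ there is a randomly chosen meaning transducer $M$ with $\operatorname{poly}(\lambda)$ states, together with a polynomial-time interpreter and a distribution on $L(M)$, with the following properties.*

1. *$M$ maps $L(M)$ bijectively onto the set of all bit strings of a fixed length.*
2. *Every probabilistic polynomial-time learner with examples and queries to the interpreter finds the meaning of a fresh utterance with probability at most $1/2+\operatorname{negl}(\lambda)$. The probability includes the choice of $M$.*

By (1), these transducers satisfy Assumptions 1 and 2. So Corollary 6 learns the same languages, under the same distributions, from expansions.

*Proof.* **The transducer.** By Barrington's theorem [5], an $\mathrm{NC}^1$ function is computed by a width-5 branching program of polynomial length $\rho$ that reads one prescribed input bit at each step. Following Pitt and Warmuth [22], give it a separate copy of the input for each step. With $N=\rho\lambda$, we obtain a function $A_\kappa:\{0,1\}^N\to\{0,1\}$, computed by a deterministic finite automaton with $O(N)$ states, such that

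$$A_\kappa(x^\rho)=F_\kappa(x).$$

Queries with inconsistent copies could expose this automaton, so we mask its values on them. A similar device enforces consistent inputs in program obfuscation [13]. Let $E=\{x^\rho:x\in\{0,1\}^\lambda\}$, a subspace of $\mathbb F_2^N$. Choose $\gamma_1,\dots,\gamma_\lambda$ independently and uniformly from $E^\perp$, and put

$$g_j(y)=A_\kappa(y)+\gamma_j\cdot y\pmod 2.$$

Then $g_j(x^\rho)=F_\kappa(x)$. For any fixed $y\notin E$, the bit $g_j(y)$ is uniform over the choice of $\gamma_j$, because $(E^\perp)^\perp=E$.

A meaning is a string $y_1\cdots y_\lambda\beta$, where $y_j\in\{0,1\}^N$ and $\beta$ is a bit. Its utterance is

$$y_1a_1\,y_2a_2\cdots y_\lambda a_\lambda,\qquad a_j=\beta+g_j(y_j).$$

Thus a string of this length is grammatical exactly when all its blocks agree on the value $a_j+g_j(y_j)$. The transducer copies the bits of each $y_j$, checks this agreement, and outputs $\beta$ on the last word. It stores only its position, the state of $A_\kappa$, one running parity, and $\beta$. This proves the size bound and (1).

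To draw an example, choose $x$ and $\beta$ uniformly and set every $y_j=x^\rho$. Then every $a_j$ equals $\beta+F_\kappa(x)$, so the examples do not depend on the $\gamma_j$.

**The interpreter.** First define a function $I_0$. On strings of the wrong length, it returns a fixed meaning. On $y_1a_1\cdots y_\lambda a_\lambda$, it returns $y_1\cdots y_\lambda\beta$, where $\beta$ is chosen as follows. If some $y_j$ lies in $E$, take the first one, say $y_j=x^\rho$, and put $\beta=a_j+F_\kappa(x)$. If none does, put $\beta=0$.

Let $I$ equal $M$ on $L(M)$ and $I_0$ elsewhere. This is an interpreter, computable in polynomial time from $M$ and $\kappa$.

The functions $I$ and $I_0$ can differ only on a grammatical string in which no $y_j$ lies in $E$. Fix $\kappa$ and any string of the right length with no $y_j$ in $E$. The $\lambda$ bits $a_j+g_j(y_j)$ are independent and uniform, so the string is grammatical with probability $2^{1-\lambda}$.

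Suppose the learner uses at most $Q$ queries and examples, and run it against $I_0$. Its queries are then independent of the $\gamma_j$. The probability that any of them distinguishes $I_0$ from $I$ is at most $Q2^{1-\lambda}$. If none does, the two runs coincide. It therefore suffices to bound the learner's success against $I_0$.

**The reduction.** The examples, the function $I_0$ and the final test can all be simulated with oracle access to $F_\kappa$. Success requires finding $\beta$ from $x$ and $\beta+F_\kappa(x)$, for fresh uniform $x$ and $\beta$.

Replace $F_\kappa$ by a random function. Except with probability $Q2^{-\lambda}$, its value at the test point $x$ was not used in training, and then $\beta$ is independent of everything the learner has seen. So success has probability at most $1/2+Q2^{-\lambda}$. By Assumption 3, restoring $F_\kappa$ changes this probability only negligibly. $\square$

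The same construction shows what goes wrong if an expansion reports just one paraphrase, chosen at the teacher's discretion.

**Theorem 10.** *Under Assumption 3, there are randomly chosen polynomial-size meaning transducers with at most two utterances per meaning, a distribution on meanings, and a polynomial-time rule for choosing one utterance for each meaning, with the following property. Given examples and expansions chosen by this rule, no probabilistic polynomial-time learner produces a correct utterance for a fresh meaning, without further queries, with probability greater than $1/2+\operatorname{negl}(\lambda)$.*

*Proof.* Use the functions $g_j$ above. A meaning is now $y=y_1\cdots y_\lambda$, and its utterances are the strings $y\beta$ with $\beta\in\{g_1(y_1),\dots,g_\lambda(y_\lambda)\}$. A deterministic transducer can copy $y$ while keeping track of this set. Test meanings have every $y_j=x^\rho$ for a uniform $x$, so their only utterance ends in $F_\kappa(x)$.

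If some block lies in $E$, the teacher takes the first one, $x^\rho$, and chooses $\beta=F_\kappa(x)$. Otherwise it chooses 0 if that is permitted, and 1 if not. For a fixed $y$ with no block in $E$, it chooses 1 with probability $2^{-\lambda}$.

As before, with negligible error we may replace this teacher by one that always chooses 0 in the second case. That teacher can be simulated with oracle access to $F_\kappa$. Success then requires predicting $F_\kappa$ at a fresh point, so Assumption 3 gives the bound. $\square$

## 6 Discussion and Future Work

Our results give a computational sense to the order of acquisition proposed in [2]. Under Assumptions 1 and 2, a learner that can already form and convey meanings can efficiently learn to understand a mildly context-sensitive language, without any judgement on its own sentences. A learner that starts from strings and asks what they mean may be unable to do so even for a regular language, unless it also has access to the syntax.

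They also refine the comparison between positive data and corrections made in [2]. An expansion and a positive example contain the same thing: a meaning and a correct sentence for it. They differ in who chose the meaning. Under Assumption 3, Corollary 6 and Theorem 9 show that this difference alone separates polynomial from superpolynomial learning time.

The model has real limitations. The learner must be able to convey arbitrary meanings, including ones that are not true of the current scene. Its answers are exact and assume a teacher who makes no mistakes. The exponents in the running times grow with the fan-out and branching. Help reveals a whole meaning, and some help is unavoidable in a conversation: a small grammar can reserve a special word for one secret meaning among exponentially many.

Three questions seem especially interesting. Our learners obtain a parser without recovering the nonterminals; for which subclasses can a small grammar also be found in polynomial time? Can the dependence on sentence length be removed from the help bound in Theorem 8? Finally, the interpreter in Theorem 9 is designed to conceal the syntax. It would be useful to know which natural ways of interpreting ungrammatical speech give the learner enough implicit negative evidence.
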